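# Screening for the Tree-Guided Graphical Lasso by Direct Comparison

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tree-guided graphical lasso estimates a precision matrix under a penalty defined by a hierarchy of feature groups. Yang, Sun, Ji, Wonka, Davidson and Ye (KDD 2015) gave a screening rule for this model, in which the negated sample covariance matrix is soft-thresholded from the leaves of the tree upward. If the result at some depth is block diagonal, and the blocks split no group of that depth, then the estimate is block diagonal too. Their proof constructs a solution of the optimality conditions and relies on a theorem about the proximal operator of the tree penalty. We give a short, self-contained proof of the full theorem. Under the same hypotheses, erasing the entries outside the blocks strictly decreases the objective at every feasible matrix that is not already block diagonal. The proof consists of a telescoping sum, the Cauchy–Schwarz inequality, and the inequality $\log x\le x-1$.

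**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Graphical lasso, tree-structural regularization, screening, Fischer's inequality

## 1. INTRODUCTION

Many networks have to be inferred from measurements on their nodes. In a Gaussian graphical model the edges are the nonzero off-diagonal entries of the precision matrix, and the graphical lasso [2, 13] estimates them by penalized maximum likelihood. When the nodes form a hierarchy, as voxels and regions do in the brain, the penalty can be chosen to reflect it. This leads to the tree-guided graphical lasso (TGL) of Yang *et al.* [12].

Such models are expensive to fit, so it is valuable to know in advance that the estimate is block diagonal. For the $\ell_1$ penalty, this can be read off by thresholding the sample covariance matrix [7, 11]. The main theorem of [12] gives a sufficient condition for TGL, in which thresholding is repeated along the tree.

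The proof in [12] works with the first-order optimality conditions. It invokes Liu and Ye [6] to identify the thresholded matrix with the solution of a proximal problem. It then extracts a subgradient from that problem, extends it to the shallower layers, and combines it with the solution of an auxiliary constrained problem. We show that all of these steps can be omitted. The only property of thresholding that matters is that it moves each submatrix by at most its weight.

This paper makes two contributions:

- We prove the screening theorem of [12], for all trees, weights and depths, by comparing a matrix with its block diagonal part. The proof uses no proximal problem, subgradient or auxiliary minimizer, and it does not assume that the solution is unique. The outline of the comparison is due to Ranciati and Roverato [8], who used it for a fused $\ell_1$ penalty. Our addition is the telescoping estimate that handles the tree.
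- As a supplement, we show that the same estimate gives a partial converse. In particular, if the blocks split no group of depth one and the solution is not diagonal, then the test at depth one is necessary as well as sufficient.

**Notation:** Matrices are real and written in bold. We use $\langle \mathbf X,\mathbf Y\rangle=\mathrm{tr}(\mathbf X\mathbf Y^T)$ and the associated Frobenius norm $\|\cdot\|_F$. We write $\mathbf X\succ0$ if $\mathbf X$ is symmetric and positive definite. For a set $g$ of positions, $\mathbf X_g$ is the array of entries of $\mathbf X$ in those positions.

**Organization:** Section 2 contains the model, the theorem and its proof. Section 3 compares the argument with earlier work, and Section 4 concludes.

## 2. STRUCTURAL GRAPHICAL LASSO

Let $\mathbf S$ be a symmetric $p\times p$ matrix, in practice a sample covariance matrix. The structural graphical lasso with penalty $\phi$ is the problem

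$$
\min_{\mathbf\Theta\succ0}\;F(\mathbf\Theta):=-\log\det\mathbf\Theta+\langle\mathbf S,\mathbf\Theta\rangle+\phi(\mathbf\Theta). \tag{1}
$$

We recall the tree penalty in Section 2.1 and prove the screening theorem in Section 2.2. Special cases and the partial converse follow in Section 2.3.

### 2.1 Tree-Guided Graphical Lasso Formulation

**DEFINITION 1** [6, 12]. *An index tree of depth $d$ has, at each depth $k=0,\dots,d$, pairwise disjoint groups $G^k_1,\dots,G^k_{n_k}\subseteq\{1,\dots,p\}$. The only group of depth $0$ is $\{1,\dots,p\}$, and each group of depth $k\ge1$ is contained in a group of depth $k-1$.*

A *cell* of depth $k$ is a set of positions $g=G^k_i\times G^k_{i'}$, with the diagonal positions removed when $i=i'$. The cells of depth $k$ are disjoint, and we denote their collection by $\mathcal G_k$. Each cell has a weight $w^k_g=w^k_{ii'}=w^k_{i'i}\ge0$. (In [12] the weights are positive.) The TGL penalty is

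$$
\phi=\sum_{k=0}^d\phi_k,\qquad \phi_k(\mathbf X)=\sum_{g\in\mathcal G_k}w^k_g\,\|\mathbf X_g\|_F. \tag{2}
$$

### 2.2 Screening

The screening rule starts from $\mathbf U^{d+1}=-\mathbf S$. For $k=d,\dots,0$, it obtains $\mathbf U^k$ from $\mathbf U^{k+1}$ by shrinking each cell $g\in\mathcal G_k$:

$$
\mathbf U^k_g=
\begin{cases}
0, & \|\mathbf U^{k+1}_g\|_F\le w^k_g,\\[4pt]
\Big(1-\dfrac{w^k_g}{\|\mathbf U^{k+1}_g\|_F}\Big)\mathbf U^{k+1}_g, & \|\mathbf U^{k+1}_g\|_F> w^k_g.
\end{cases} \tag{3}
$$

Entries that lie in no cell of depth $k$ are left unchanged. In both cases of (3),

$$
\|\mathbf U^{k+1}_g-\mathbf U^k_g\|_F\le w^k_g. \tag{4}
$$

Fix a partition of $\{1,\dots,p\}$ into blocks $C_1,\dots,C_L$. A matrix is *block diagonal* if it vanishes on every *off-diagonal block* $C_l\times C_{l'}$, $l\ne l'$. The following is Theorem 1 of [12].

**THEOREM 1.** *Let $\phi$ be the penalty (2). Suppose that, for some depth $j$,*

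*(a) no group of depth $j$ meets two different blocks, and*

*(b) $\mathbf U^j$ is block diagonal.*

*Then every solution of (1) is block diagonal.*

**PROOF.** Take any $\mathbf\Theta\succ0$ that is not block diagonal. Write $\mathbf\Theta=\mathbf B+\mathbf E$, where $\mathbf B$ keeps the entries in the diagonal blocks and $\mathbf E\neq0$ keeps the others. Then $\mathbf B\succ0$, since its blocks are principal submatrices of $\mathbf\Theta$, and $\mathbf E$ is orthogonal to every block diagonal matrix. We show that $F(\mathbf B)<F(\mathbf\Theta)$.

*The determinant.* The eigenvalues $\mu_1,\dots,\mu_p$ of $\mathbf B^{-1/2}\mathbf\Theta\mathbf B^{-1/2}$ are positive, and they are not all $1$ because $\mathbf\Theta\ne\mathbf B$. Since $\mathbf B^{-1}$ is block diagonal,

$$
\log\det\mathbf\Theta-\log\det\mathbf B=\sum_i\log\mu_i<\sum_i(\mu_i-1)=\langle\mathbf B^{-1},\mathbf E\rangle=0. \tag{5}
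$$

*The penalty.* Let $k\ge j$. By (a) and nesting, each group of depth $k$ lies in one block, so on each cell of depth $k$ either $\mathbf B$ or $\mathbf E$ vanishes. Together with (4) and the Cauchy–Schwarz inequality on each cell, this gives

$$
\langle\mathbf U^{k+1}-\mathbf U^k,\mathbf E\rangle\le\phi_k(\mathbf E)=\phi_k(\mathbf\Theta)-\phi_k(\mathbf B). \tag{6}
$$

Sum over $k=j,\dots,d$. The left side telescopes to $\langle-\mathbf S-\mathbf U^j,\mathbf E\rangle$, which equals $-\langle\mathbf S,\mathbf E\rangle$ by (b). For $k<j$ we have $0\le\phi_k(\mathbf\Theta)-\phi_k(\mathbf B)$, since erasing entries cannot increase a Frobenius norm. Hence

$$
-\langle\mathbf S,\mathbf E\rangle\le\phi(\mathbf\Theta)-\phi(\mathbf B). \tag{7}
$$

Adding (5) and (7) gives $F(\mathbf B)-F(\mathbf\Theta)<0$, so $\mathbf\Theta$ is not a solution. □

The proof does not change if the cells $G^k_i\times G^k_i$ keep their diagonal positions, whether in (2), in (3), or in both. Indeed, $\mathbf E$ vanishes on these cells for $k\ge j$. The theorem therefore holds whether or not the diagonal is penalized or thresholded.

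### 2.3 Discussions

**$\ell_1$ and group regularization:** Take $d=1$ and root weight zero. Let the groups $G_i$ of depth one partition the features, and give their cells weight $\lambda$. For blocks that are unions of groups, condition (b) with $j=1$ reads

$$
\|\mathbf S_{G_i\times G_{i'}}\|_F\le\lambda\quad\text{whenever } G_i \text{ and } G_{i'} \text{ lie in different blocks.}
$$

This is the rule of Kolar *et al.* [5]. For singleton groups it is the rule of [7, 11].

**Necessity:** Yang *et al.* [12] ask for a screening condition that is both necessary and sufficient. Condition (b) is not necessary in general. For example, let $p=2$ and $d=1$ with singleton leaves, and let the root weight be at least $\sqrt2\,|\mathbf S_{12}|$. The root term alone then gives (7), so every solution is diagonal. Yet $\mathbf U^1$ is not diagonal if the leaf weights are smaller than $|\mathbf S_{12}|$.

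The next result shows that (b) can fail only in this way, through a shallower cell on which the solution vanishes. It plays no part in the proof of Theorem 1.

**PROPOSITION 1.** *Assume (a), and let $\widehat{\mathbf\Theta}$ be a block diagonal solution of (1) with the penalty (2). Suppose that $\widehat{\mathbf\Theta}_g\ne0$ for every cell $g$ of depth less than $j$ that has positive weight and meets an off-diagonal block. Then (b) holds.*

**PROOF.** Now let $\mathbf E$ be the part of $\mathbf U^j$ in the off-diagonal blocks. It is symmetric, because (3) preserves symmetry.

Let $g$ be a cell of depth $k\ge j$ inside an off-diagonal block. At each depth from $j$ to $k$, it is contained in a single cell, so $\mathbf E_g$ is a nonnegative multiple of $\mathbf U^k_g$. If $\mathbf U^k_g\ne0$, then (3) gives

$$
\mathbf U^{k+1}_g-\mathbf U^k_g=w^k_g\,\mathbf U^k_g/\|\mathbf U^k_g\|_F.
$$

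Thus $\langle\mathbf U^{k+1}_g-\mathbf U^k_g,\mathbf E_g\rangle=w^k_g\|\mathbf E_g\|_F$, and this also holds when $\mathbf U^k_g=0$. On the other cells of depth $k$, $\mathbf E$ vanishes. Summing over cells and telescoping, we obtain

$$
-\langle\mathbf S,\mathbf E\rangle-\|\mathbf E\|_F^2=\sum_{k=j}^d\phi_k(\mathbf E). \tag{8}
$$

Move from $\widehat{\mathbf\Theta}$ to $\widehat{\mathbf\Theta}+t\mathbf E$, which is feasible for small $t>0$.

- The log determinant changes by $O(t^2)$, since $\langle\widehat{\mathbf\Theta}^{-1},\mathbf E\rangle=0$.
- For $k\ge j$, the term $\phi_k$ increases by $t\phi_k(\mathbf E)$.
- For $k<j$, each summand of $\phi_k$ is either unchanged or becomes $w^k_g(\|\widehat{\mathbf\Theta}_g\|_F^2+t^2\|\mathbf E_g\|_F^2)^{1/2}$ with $\widehat{\mathbf\Theta}_g\neq0$. This is a change of $O(t^2)$.

By (8), $F(\widehat{\mathbf\Theta}+t\mathbf E)=F(\widehat{\mathbf\Theta})-t\|\mathbf E\|_F^2+O(t^2)$. Optimality forces $\mathbf E=0$. □

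For $j=1$, the only shallower cell is the set of all off-diagonal positions. Consider blocks that split no group of depth one, and a solution that is not diagonal. By Theorem 1 and Proposition 1, this solution is block diagonal if and only if $\mathbf U^1$ is.

## 3. RELATED WORK

Block diagonal screening for the graphical lasso is due to Witten *et al.* [11] and Mazumder and Hastie [7], who argue from the optimality conditions. Similar rules were later found for multi-attribute data [5] and for the joint estimation of several graphs [1, 10]. The rule studied here is due to Yang *et al.* [12], and theirs is the only earlier proof of it that we know.

The closest argument to ours is that of Ranciati and Roverato [8, Proposition 4.3 and Appendix B.3 of the arXiv version]. They treat two blocks under an $\ell_1$ plus fused penalty, and compare a matrix with its block diagonal part by means of Fischer's inequality. Their hypothesis bounds each entry of $\mathbf S$ between the blocks by the $\ell_1$ weight, so the linear term can be controlled entry by entry. For a tree, the weights of several nested cells must control it together, which is what (6) and the telescoping sum achieve. Inequality (5) is Fischer's inequality [3, Section 7.8], for which we included a standard proof.

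Vu [9] explains exact thresholding for a broad class of convex estimators through invariance under sign changes. Since $\mathbf B$ is an average of sign-changed copies of $\mathbf\Theta$, inequality (5) can also be seen as an instance of that principle. Our proof does not need the general theory.

Liu and Ye [6] and Jenatton *et al.* [4] proved that the recursion (3) computes the proximal operator of the tree penalty. The increments $\mathbf U^{k+1}-\mathbf U^k$ are the dual variables in [4]. Those works show that the increments are optimal, whereas Theorem 1 needs only that they are feasible, which is the immediate bound (4). The alignment behind (8), which we use only for the converse, also comes from their analysis.

## 4. CONCLUSION AND FUTURE WORK

We have proved the screening theorem for the tree-guided graphical lasso by one comparison. Under its hypotheses, erasing the off-diagonal blocks increases the determinant, and the saving in the penalty covers any increase in the linear term. The same estimate gives a converse when the solution does not vanish on the relevant shallower cells. We have not found a necessary and sufficient test for arbitrary partitions that depends only on the data and the weights, and we leave that question of [12] for future work.

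## 5. REFERENCES

[1] P. Danaher, P. Wang, and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B*, 76(2):373–397, 2014.

[2] J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441, 2008.

[3] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

[4] R. Jenatton, J. Mairal, G. Obozinski, and F. Bach. Proximal methods for hierarchical sparse coding. *Journal of Machine Learning Research*, 12:2297–2334, 2011.

[5] M. Kolar, H. Liu, and E. Xing. Markov network estimation from multi-attribute data. In *ICML*, pages 73–81, 2013.

[6] J. Liu and J. Ye. Moreau-Yosida regularization for grouped tree structure learning. In *NIPS*, pages 1459–1467, 2010.

[7] R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13:781–794, 2012.

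[8] S. Ranciati and A. Roverato. On the application of Gaussian graphical models to paired data problems. *Statistics and Computing*, 34:209, 2024. arXiv:2307.14160.

[9] V. Q. Vu. Group invariance and computational sufficiency. *arXiv preprint arXiv:1807.05985*, 2018.

[10] H. Wang, Y. Liu, and Y.-J. Liu. A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure. *arXiv preprint arXiv:2606.14041*, 2026.

[11] D. M. Witten, J. H. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20(4):892–900, 2011.

[12] S. Yang, Q. Sun, S. Ji, P. Wonka, I. Davidson, and J. Ye. Structural graphical lasso for learning mouse brain connectivity. In *KDD*, 2015. doi:10.1145/2783258.2783391.

[13] M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94(1):19–35, 2007.
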